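# The Maximum Depth of Minimal Order Finite Memory Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about any class of sequential machines is how long the training strings must be before they determine the target. Giles, Horne and Lin showed that a minimal order finite memory machine (FMM) of depth $d$ is determined by the strings of length at most $d+1$. Their examples with $N$ states have depth close to $\log_2 N$. We construct minimal order FMMs whose logic has size polynomial in the number of taps and whose depth is $(\gamma-o(1))\log_2N\,\log_2\log_2N$ as $N\to\infty$. Here $\gamma=1.1699\ldots$ is an explicit function of the golden ratio. This constant is optimal among binary minimal order machines with at least one input tap and one output tap. When the two delay lines have equal length, the optimal constant is 1. We also show that, for every such machine, the length $d+1$ can be lowered by at most one. In the worst case, therefore, a complete training set that identifies the machine has $N^{(\gamma+o(1))\log_2\log_2N}$ strings, which is not polynomial in $N$.

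## 1 Introduction

### 1.1 Background

The recurrent networks of (Narendra and Parthasarathy, 1990) compute each output from tapped delay lines on the input and the output. With binary signals they implement finite memory machines. Giles, Horne and Lin (1994) trained these networks on machines of *minimal order*, which have as many states as their taps allow. They introduced the Group Linking Method (GLM) to generate such machines, and proved that the strings of length at most $d+1$ identify one of depth $d$. The method was later developed as a source of benchmarks (Lin and Giles, 2007).

This training set is exponential in $d$, so its usefulness depends on the precise size of the depth. The machines in (Giles et al., 1994) have 256 and 512 states and depth 9, and the authors expected the depth to be small throughout the class. Typical automata do have logarithmic depth (Trakhtenbrot and Barzdin, 1973). For minimal order machines, we know of no earlier asymptotic lower bound beyond $d\ge\log_2N$, which follows by counting strings.

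Two other lines of work are related. The least string length that identifies every member of a class has been studied under the name *length complexity* (Chen et al., 2025). For general automata it is linear in the number of states. Mixing times are known for particular linear registers driven by noise (Diaconis and Graham, 1992; Levin and Tankala, 2021). Slow mixing does not imply large depth, however, since a depth bound must hold against every input string.

### 1.2 How Far the Training Set Can Be Reduced

All logarithms are to base 2. Put

$$\varphi=\frac{1+\sqrt5}{2},\qquad \theta=1-\log\varphi=0.3057\ldots,\qquad \gamma=\frac{2}{\log(1/\theta)}=1.1699\ldots$$

Our main result is a construction of binary minimal order machines of depth $(\gamma-o(1))\log N\log\log N$ (Theorem 1). A companion bound shows that the constant cannot be increased when both delay lines are nonempty (Theorem 2). With a short exchange argument (Theorem 3), these give the length complexity of the class up to lower order terms. Theorems 1 and 2 are proved in the Appendix.

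## 2 Properties of Minimal Order Machines

### 2.1 Taps and Groups

Inputs $u_t$ and outputs $y_t$ are bits. A machine with $n\ge1$ input taps and $m\ge1$ output taps has the state

$$(u_{t-n},\ldots,u_{t-1};\ y_{t-m},\ldots,y_{t-1})$$

before step $t$. Its *logic function* computes $y_t$ from this state and $u_t$. Steps are numbered from 0, and the initial state $q_0$ is the zero vector. We write $\nu=n+m$ and $N=2^\nu$. The assumption $n\ge1$ matters, since a machine with no input taps can ignore its input and run through a de Bruijn cycle.

**Definition 1** The machine has *minimal order* if all $N$ states are reachable from $q_0$ and no two are equivalent. Its *depth* is the largest distance from $q_0$ to a state. □

We say that $u_{t-n}$ and $y_{t-m}$ *expire* at step $t$. The other $\nu-2$ bits form the *group* $g_t$, and we use the same word for the four states that share these bits. The *response* of a state is the map $u_t\mapsto y_t$ there.

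**Property 1** A machine has minimal order if and only if the four states of every group have four different responses. □

This condition is the rule of the GLM, and its sufficiency is Theorem 1 of (Giles et al., 1994). It is necessary because two states of a group with the same response have the same outputs and the same successors.

The *exits* of a group are the four states obtained by appending a new input bit and a new output bit to it. Every state is an exit of exactly one group. Listing the four possible responses gives the following.

**Property 2** In a minimal order machine, the arcs from a group to its exits form a cycle of length eight when directions are ignored. Hence any $s\in\{1,2,3\}$ states on either side have at least $s+1$ neighbors on the other. □

### 2.2 A Reversible Logic Function

Our machines have the form

$$y_t=y_{t-m}\oplus c_3\oplus(u_t\oplus c_1)(u_{t-n}\oplus c_2),\tag{1}$$

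where $c_1,c_2,c_3$ are functions of $g_t$. As the expiring bits vary, the response runs through all four affine functions of $u_t$. So every choice of $c_1,c_2,c_3$ gives a minimal order machine.

Equation (1) keeps its form when time is reversed. Let $\tilde g$ denote the group $g$ with each delay line written backwards. Given a walk of $K$ steps, set

$$u'_s=u_{K-1-n-s},\qquad y'_s=y_{K-1-m-s}.\tag{2}$$

Step $s$ of the primed sequences corresponds to step $t=K-1-s$ of the walk. The new and expiring bits change places, and the group is $\tilde g_t$. Thus the primed sequences satisfy (1) with $c_1$ and $c_2$ exchanged.

### 2.3 Strong and Weak Steps

Suppose we want the output at step $t$ to be an *intended bit* $b$ computed from the group. If both expiring bits can be inferred from the group, we may take

$$c_1=0,\qquad c_2=u_{t-n},\qquad c_3=y_{t-m}\oplus b.\tag{3}$$

Then $y_t=b$ for either input. We call this a *strong* step.

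If only $y_{t-m}$ can be inferred, and $n\ge2$, we may take

$$c_1=u_{t-n+1},\qquad c_2=1\oplus u_{t-1},\qquad c_3=y_{t-m}\oplus b.\tag{4}$$

With $v_t=u_t\oplus u_{t-n+1}$, this gives

$$y_t=b\oplus e_t,\qquad e_t=v_t(1\oplus v_{t-1}).\tag{5}$$

We call this a *weak* step. Whatever the input, the error sequence $e$ has no two consecutive ones.

## 3 Constructing FMMs of Large Depth

### 3.1 The Lower Bound

**Theorem 1** There is a constant $C$ such that the following holds for all sufficiently large $\nu$. For every split $\nu=n+m$ with $\nu/\log\nu\le n\le m$, there is a minimal order machine whose logic function has a circuit of at most $\nu^C$ gates and whose depth is at least

$$D=\gamma\,m\log\nu-C\nu\log\log\nu .$$

If $n=m$, the same holds with $D=\nu\log\nu-C\nu\log\log\nu$. In both cases, the strings of length at most $D/2$ together visit at most a fraction $\nu^{-2}$ of the groups. □

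The choice $n=\lceil\nu/\log\nu\rceil$ gives depth $\gamma\nu\log\nu-O(\nu\log\log\nu)$. Replacing gates by threshold units implements the machine as a network of the Narendra–Parthasarathy type with $\nu^{O(1)}$ nodes.

### 3.2 Outline of the Construction

At first the expiring bits are known, because they come from $q_0$. The machine can use the resulting control of its output to write down copies of bits that will expire about $m$ steps later. It then has some control again at those steps.

A weak step needs one copied bit. Since about $\varphi^k$ error patterns of length $k$ are possible, it can carry about $\theta$ bits. So the number of controlled steps shrinks by a factor $\theta$ on each pass through the output delay line, and control lasts for about $\log\nu/\log(1/\theta)$ passes.

By reversibility, the same scheme can run backwards from a target state. If the forward and backward runs never share a group, their durations add. This accounts for the factor 2 in $\gamma$.

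The main difficulty is that an FMM has no clock. Most of its taps hold uncontrolled bits, and these can imitate any pattern used to indicate the time or the direction. We therefore let the contents of the output taps select a sparse set of positions by a local rule. The machine stamps the time and direction near *every* selected position, so no false stamp can arise.

### 3.3 Optimality of the Constant

**Theorem 2** Every minimal order machine with $n,m\ge1$ has depth at most $\gamma\nu\log\nu+2\nu+2$. If $n=m$, its depth is at most $\nu\log\nu+\nu+2$. □

Thus the largest depth with $N$ states is $(\gamma+o(1))\log N\log\log N$. With equal delay lines it is $(1+o(1))\log N\log\log N$.

## 4 Identifying Finite Memory Machines

A training string is labeled by its last output. Theorem 2 of (Giles et al., 1994) states that, when the taps and the initial state are known, the labeled strings of length at most $d+1$ identify a minimal order machine of depth $d$. This is nearly exact for each individual machine.

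**Theorem 3** For every minimal order machine of depth $d$, there is an inequivalent minimal order machine with the same taps that gives the same label to every string of length at most $d-1$. Its logic needs only $O(\nu)$ more gates. □

**Proof:** Take a state at distance $d$ from $q_0$. By Property 2 it has two predecessors in one group, and both are at distance at least $d-1$. Exchange their responses. This preserves Property 1 and costs two equality tests.

A string of length at most $d-1$ uses only the responses of states at distance at most $d-2$, so its label is unchanged. Now take a shortest string that reaches either predecessor, and append an input on which the two responses differ. The machines label this string differently.

Q.E.D.

**Corollary 1** Let $L(N)$ be the least $L$ such that the strings of length at most $L$ identify every $N$-state minimal order machine with known taps $n,m\ge1$. Then

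$$L(N)=(\gamma+o(1))\log N\log\log N,$$

and there are $N^{(\gamma+o(1))\log\log N}$ strings of length at most $L(N)$. The lower bound persists if the learner is promised that the logic has size at most a suitable fixed polynomial in $\log N$. □

**Proof:** By Theorem 3 and the result just quoted, $L(N)$ is the largest depth or one more. Apply Theorems 1 and 2.

Q.E.D.

The corollary bounds the length of the strings and the size of a *complete* training set. A hand-picked set with one string per transition is smaller, but it must still contain long strings.

## 5 Conclusions

Minimal order keeps the depth small compared with the number of states, as Giles, Horne and Lin expected. It does not keep the depth logarithmic, even with logic of polynomial size. Consequently, no improvement of their identification theorem can make the complete training set polynomial in $N$.

Two restrictions should be kept in mind. The construction is asymptotic and needs far more taps than any simulation has used. Its logic is also much larger than the formulas in at most five variables that were learned in (Giles et al., 1994). We have not determined the largest depth for logic functions of boundedly many variables, or the sharp constant for each fixed ratio $n/m\ne1$.

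## Appendix: Bounds on the Depth

### Parameters of the Construction

Until the end of the proof of Theorem 1, $\nu$ is large and $\nu/\log\nu\le n\le m$. Put

$$\kappa=6\lceil\log\nu\rceil,\quad B=\Big\lfloor\frac{\nu}{60(\kappa+4)}\Big\rfloor,\quad G=3B,\quad R=(\kappa+4)G,\quad J=\Big\lfloor\frac{m-B}{G}\Big\rfloor .$$

Then

$$\kappa\le B,\qquad 2G\le n,\qquad 10G\le R\le m/10,\qquad m-G<JG+B\le m.\tag{6}$$

"Efficient" means computable in time polynomial in $\nu$.

### A Code for Weak Steps

The binary channel with no two consecutive errors has zero-error capacity zero, even with feedback (Saberi et al., 2020). A few strong steps remove this obstacle. We use the known device of repeatedly describing the errors of the previous round (Ahlswede, 1973). The rate $\theta$ is the one that the formula of Saberi et al. suggests.

**Lemma 1** For $\ell\ge8$, any $\ell$-bit message can be sent in $\Lambda(\ell)\le\ell/\theta+O(\log\ell)$ consecutive weak steps followed by seven strong steps. Each intended bit is computable from the message and the earlier outputs of these steps. The message is computable from the outputs alone. Both computations take time polynomial in $\ell$. □

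**Proof:** At most $\varphi^{k+1}$ words of length $k$ have no two consecutive ones. They can be ranked and unranked in polynomial time using Fibonacci numbers. Put $\rho=\log\varphi$, $\ell_0=\ell$ and $\ell_{i+1}=\lceil\rho(\ell_i+1)\rceil$. Since $7\rho<5$, we have $\ell_{i+1}-6\le\rho(\ell_i-6)$. So $\ell_i\le6+\rho^i\ell$, and the first index $i^*$ with $\ell_{i^*}\le7$ is $O(\log\ell)$.

Round 0 sends the message. Round $i+1$ sends, in $\ell_{i+1}$ bits, the rank of the error pattern of round $i$. Rounds before $i^*$ use weak steps, at most $\ell/\theta+6i^*$ in all. Round $i^*$ is padded to seven strong steps. The decoder corrects the rounds from last to first.

Q.E.D.

### Selecting Positions by a Local Rule

Call a binary word *aperiodic* if none of its factors of length $3G$ has a period at most $G$. Call a position *interior* if it has at least $R$ letters on each side. The next lemma is a standard application of color reduction (Cole and Vishkin, 1986; Linial, 1992) and ruling sets (Awerbuch et al., 1989).

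**Lemma 2** There is an efficient function $\mu:\{0,1\}^{2R+1}\to\{0,1\}$ with the following property. In an aperiodic word $z$, call an interior position $p$ a *marker* if $\mu(z_{p-R}\ldots z_{p+R})=1$. Then distinct markers are more than $G$ apart, and any $2R+1$ consecutive interior positions include a marker. □

**Proof:** Let $A_p$ be the integer with binary digits $z_p\ldots z_{p+3G-1}$. By aperiodicity, $\prod_{\delta=1}^G|A_p-A_{p+\delta}|$ is nonzero. It is less than $2^{3G^2}$, so it has fewer than $\nu^2$ prime factors. The least prime $\pi_p$ that does not divide it is therefore less than $\nu^3$.

Give $p$ the color $(\pi_p,\ A_p\bmod\pi_p)$, written in $\kappa$ bits. This color depends only on letters within distance $4G$. Distinct positions within distance $G$ get different colors.

Start with all positions present and perform $\kappa$ rounds. In round $i$, delete each position whose $i$th color bit is 1 and which is within distance $G$ of a present position whose $i$th color bit is 0. Survival through round $i$ depends only on letters within distance $(4+i)G$. Let $\mu$ indicate survival through all rounds, and let it be 0 on arguments that are not aperiodic.

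Two survivors within distance $G$ would agree in every color bit, which is impossible. A position deleted in some round is within distance $G$ of one that survives that round. So, starting from the middle of $2R+1$ interior positions, we reach a survivor within distance $\kappa G\le R$.

Q.E.D.

The mirror image of $\mu$ has the same two properties, since the reverse of an aperiodic word is aperiodic.

### The Plan

We first prescribe the outputs as though the time were known. Fix a direction bit $h\in\{0,1\}$. An *$h$-history* is a pair of sequences with $u_t=0$ and $y_t=h$ for $t<0$. Its markers are those of the word $y_0y_1\ldots$, selected by $\mu$ if $h=0$ and by the mirror image of $\mu$ if $h=1$.

*Frame* $j$ is the set of steps $[jG,(j+1)G)$. *Block* $j$ consists of the first $k_j$ steps of this frame. For an integer $P$ chosen below, let

$$k_j=0\quad(j\ge PJ),\qquad k_j=8+\Lambda(k_{j+J}+16+12\kappa)\quad(0\le j<PJ).$$

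If $k_{j+J}\le B$, Lemma 1 gives $k_j\le k_{j+J}/\theta+C_0\kappa$ for an absolute constant $C_0$. Take

$$P=\Big\lfloor\frac{\log\big(B/(C_0\kappa)\big)}{\log(1/\theta)}\Big\rfloor,\qquad T=PJG.$$

Downward induction gives $k_j\le C_0\kappa\sum_{i<P}\theta^{-i}\le C_0\kappa\,\theta^{-P}\le B$ for all $j$. By (6),

$$2T=\gamma\,m\log\nu-O(\nu\log\log\nu).\tag{7}$$

Define the offsets

$$o(i,\eta)=R+2G+i+\eta B\qquad(0\le i<\kappa,\ \ \eta=0,1,2).$$

They are distinct and lie in $[R+2G,R+3G)$. The *plan* treats the steps $0\le t<T$ as follows.

1. The first step $t$ of each block is strong. If $y_{t-2G}\ldots y_{t-1}$ has least period $\delta\le G$, the intended bit is $1\oplus y_{t-\delta}$. Otherwise it is 0.
2. The rest of block $j$ sends a message $W_j$ by the code of Lemma 1.
3. For a marker $p$, let $\sigma_0\ldots\sigma_{\kappa-1}$ be the bit $h$ followed by $p$ in binary. Each step $p+o(i,\eta)$ that lies outside all blocks is strong, with intended bit $y_{p-o(i,\eta)}\oplus\sigma_i$. These are the *stamp steps* of $p$.
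4. All other steps are *free*.

The message $W_j$ has two parts. Its *long part* lists $y_{s-m}$ for the steps $s$ of block $j+J$. Its *short part* lists $u_{s-n}$ and $y_{s-m}$ for the strong steps $s$ of frame $j+1$, in order, padded with zeros to $16+12\kappa$ bits.

A history *obeys the plan before step $t$* if its earlier outputs equal the intended bits at strong steps and satisfy (5) at weak steps. Nothing is required of the inputs, or of the outputs at free steps.

**Lemma 3** Suppose an $h$-history obeys the plan before step $t\le T$. Then no factor of $y$ of length $3G$ that ends in $[0,t)$ has a period at most $G$. If $t\ge1$, then $y_0\ne h$. If $t<T$, the prescription for step $t$ is well defined and depends only on earlier steps. □

**Proof:** Let $s<t$ be the first step of a block. Suppose $y_{s-2G}\ldots y_s$ had a period $\delta'\le G$. Then the period $\delta$ of rule 1 exists, and

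$$y_s=y_{s-\delta'}=y_{s-\delta'-\delta}=y_{s-\delta},$$

contrary to that rule. Every factor of length $3G$ ending in $[0,t)$ contains such a word, which proves the first claim. Rule 1 at step 0 gives $y_0\ne h$.

Lemma 2 now applies to $y_0\ldots y_{t-1}$. Let $t$ lie in frame $j$. A marker $p$ with a stamp step in frame $j$ or $j+1$ satisfies $p+R<jG$, so it is known before frame $j$ begins. Markers are more than $G$ apart. Hence a step is a stamp step of at most one marker, and at most two markers have stamp steps in any one frame. So frame $j+1$ has at most $8+6\kappa$ strong steps, and the short part of $W_j$ fits in its allotted length.

Finally, all bits of $W_j$ have indices less than $jG$. For the short part this follows from $2G\le n\le m$, and for the long part from $JG+B\le m$.

Q.E.D.

### Reading the Plan from the Taps

**Lemma 4** There is an efficient function $\tau$ on groups such that, for $0\le t\le T$:

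- if a 0-history obeys the plan before step $t$, then $\tau(g_t)=(0,t)$;
- if a 1-history obeys the plan before step $t$, then $\tau(\tilde g_t)=(1,t)$. □

**Proof:** Let $z_1\ldots z_{m-1}$ be the output bits of a group, oldest first. Define $\tau$ by the first case that applies.

(a) If $z$ begins with $3G$ zeros, return $(0,m-a)$, where $a$ is the index of its first one. Take $a=m$ if there is none.

(b) If $z$ ends with $3G$ ones, return $(1,a)$, where $a$ is the index of its last zero. Take $a=0$ if there is none.

(c) Otherwise find the least $a$ with $|a-m/2|\le R+1$ and $\mu(z_{a-R}\ldots z_{a+R})=1$. Report failure if there is none. Compute

$$\sigma_i=\operatorname*{majority}_{\eta=0,1,2}\ \big(z_{a+o(i,\eta)}\oplus z_{a-o(i,\eta)}\big)\tag{8}$$

and read $\sigma$ as a pair $(h,p)$. Return $(0,p+m-a)$ if $h=0$, and $(1,p+a)$ if $h=1$. By (6), all indices used lie in $[1,m-1]$.

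Consider a 0-history, so that $z_a=y_{t-m+a}$. By Lemma 3, $z$ contains no run of $3G$ ones, and case (b) never applies. If $t<m-3G$, case (a) applies, and it is correct because the first output is a one.

If $t\ge m-3G$, then $z_{3G}$ has a nonnegative time index, so Lemma 3 excludes case (a). By (6), the indices examined in case (c) correspond to at least $2R+1$ consecutive interior positions of $y_0\ldots y_{t-1}$. By Lemma 2 the search finds a marker $p=t-m+a$. All steps $p+o(i,\eta)$ precede $t$.

Blocks occupy only residues in $[0,B)$ modulo $G=3B$. So for each $i$, at most one of the three steps $p+o(i,\eta)$ lies in a block. The others obey rule 3, and (8) recovers $(0,p)$.

For a 1-history, reversal sends index $a$ to $m-a$. It preserves the range searched in case (c) and the sums in (8), and it turns the mirror image of $\mu$ into $\mu$. The same argument applies with zeros and ones, and cases (a) and (b), exchanged.

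Q.E.D.

**Lemma 5** Suppose an $h$-history obeys the plan before step $t<T$. From $h$, $t$ and $g_t$ one can efficiently decide whether step $t$ is strong, weak or free. In the first two cases one can also efficiently compute the coefficients (3) or (4). □

**Proof:** Let $t$ lie in frame $j$. The last $2R+6G<m$ outputs determine the markers with stamp steps in frames $j$ and $j+1$. They also include the bits used by rules 1 and 3 at step $t$. This gives the type of every step in these two frames, and the intended bit under those two rules.

Each bit of $W_j$, apart from padding, has index less than $jG$ and expires after frame $j$. So it lies in $g_t$, at a known place. The earlier outputs of block $j$ lie in $g_t$ as well. Lemma 1 therefore gives the intended bit under rule 2.

It remains to find the expiring bits. Suppose step $t$ is strong. If $j=0$, both are initial values. Otherwise they are in the short part of $W_{j-1}$, which we decode from the outputs of block $j-1$.

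Suppose step $t$ is weak. If $j<J$, then $t<m$ and $y_{t-m}=h$. Otherwise $y_{t-m}$ is in the long part of $W_{j-J}$. Since $t<jG+B$ and $JG+B\le m$, we have $(j-J)G>t-m$. So all outputs of block $j-J$ are still in $g_t$, and we decode them.

Q.E.D.

### A Proof that the Construction Has Large Depth

**Proof of Theorem 1:** Define the coefficients in (1) at a group $g$ as follows. Compute $\tau(g)=(h,t)$.

- If $h=0$, use the coefficients that the procedure of Lemma 5 returns on $(0,t,g)$.
- If $h=1$, use those that it returns on $(1,t,\tilde g)$, with $c_1$ and $c_2$ exchanged.

Set all three to zero if $t\ge T$, if the step is free, or if a computation fails or exceeds its time bound. By Section 2.2 this defines a minimal order machine. Its logic is efficient, so it has a circuit of polynomial size.

By induction on $t$, Lemmas 4 and 5 show that every walk from $q_0$ is a 0-history that obeys the plan during its first $T$ steps. Let $q^*$ be the state whose input taps are all 0 and whose output taps are all 1. The same induction shows that the reversal (2) of every walk ending at $q^*$ is a 1-history that obeys the plan during its first $T$ steps.

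Suppose a walk from $q_0$ to $q^*$ had $K\le2T$ steps. Choose a step $t$ with $t\le T$ and $K-1-t\le T$. Lemma 4 gives both $\tau(g_t)=(0,t)$ and $\tau(g_t)=(1,K-1-t)$, a contradiction. The depth thus exceeds $2T$, and (7) gives the first bound.

If $n=m$, modify the plan as follows. All block steps are strong, and $W_j$ is sent without coding. Its long part lists both expiring bits for each step of block $j+J$, and its short part covers only stamp steps. The recurrence becomes $k_j=2k_{j+J}+17+12\kappa$, so $1/2$ replaces $\theta$ in the choice of $P$. Because $n=m$, the inputs in the long part lie in the group whenever the corresponding outputs do. Lemmas 3 to 5 therefore hold as before, with a block step taking both expiring bits from $W_{j-J}$ or from the initial state. Now $2T=\nu\log\nu-O(\nu\log\log\nu)$.

Finally, consider a group visited within $T$ steps of $q_0$. Either its output bits begin with $3G$ zeros, or (8) reads $(0,p)$ with $p<T$ at some index $a$ searched in case (c). For a uniformly random group and a fixed $a$, the bits (8) are independent and uniform. Since $T\le\nu^2$, the fraction of such groups is at most $2^{-3G}+\nu T2^{-\kappa}\le\nu^{-2}$.

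Q.E.D.

### A Proof that No Machine Is Asymptotically Deeper

We follow the entropy of a random reachable state. Splitting an entropy deficit among coordinates by the chain rule is a familiar technique in mixing arguments (Morris, 2009). To obtain the sharp constant, we weight the coordinates by their expiry times and choose the transition probabilities to suit the weights.

Only Property 2 will be used. It is unaffected by exchanging the names of the two delay lines, so we may assume $n\le m$. Let $F_t$ be the set of states reachable from a fixed state in exactly $t$ steps, and put

$$\psi(w)=1-\log(1+2^{-w}).$$

**Lemma 6** Let $r>1$, $\beta=r^{-m}$, $\alpha=\max(\beta,1-\beta)$ and $w=\alpha r^n$. Suppose $w\le1$ and $\psi(w)\le\beta$. Then $|F_t|>N/2$ whenever $r^{t-m}>\nu$. □

**Proof:** We define random states $X_t\in F_t$, starting from the fixed state. If $X_t$ has group $g$, let $S$ be the set of all states of $F_t$ in that group, and let $S'$ be the set of their successors. Choose $X_{t+1}$ from $S'$, uniformly if $|S'|$ is 2 or 4.

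If $|S'|=3$, one state of $S'$ differs from both others in its new output bit. Choose it with probability $\epsilon=1/(1+2^w)$, and each of the others with probability $(1-\epsilon)/2$. The state $X_{t+1}$ need not be a successor of $X_t$. It is an exit of the group of $X_t$, so the bits $u_t,y_t$ are still defined.

List the bits of $X_t$ in order of expiry, with the input bit first at a tie. The *deficit* of a bit is one minus its entropy given all later bits of the list. Deficits are nonnegative and sum to $\nu-H(X_t)$.

Give a bit that expires at step $s$ the weight $\alpha r^s$ if it is an input, and $\beta r^s$ if it is an output. Thus $u_i$ has weight $wr^i$ and $y_i$ has weight $r^i$. Let $\Phi_t$ be the weighted sum of the deficits. Then $\Phi_0\le\nu$, and we claim that $\Phi_{t+1}\le\Phi_t$.

Removing the two expiring bits leaves the other deficits unchanged. It lowers the weighted sum by $r^t$ times

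$$\alpha\big(1-H(u_{t-n}\mid y_{t-m},g_t)\big)+\beta\big(1-H(y_{t-m}\mid g_t)\big).\tag{9}$$

Inserting a bit into a list decreases no deficit and does not change those of later bits. It raises the unweighted sum by one minus its entropy given the list. Insert $y_t$ first, when all weights are at most $r^t$. Then insert $u_t$. Since $\beta\le\alpha$, this bit and all earlier ones have weight at most $\alpha r^{t+n}=wr^t$. So the two insertions raise the weighted sum by at most $r^t$ times

$$\big(1-H(y_t\mid g_t)\big)+w\big(1-H(u_t\mid y_t,g_t)\big).\tag{10}$$

Condition on $g_t=g$. If $|S'|=4$, then (10) is 0. If $|S'|=2$, its two bracketed terms sum to 1, so it is at most 1. If $|S'|=3$, it equals $1-H_2(\epsilon)+w\epsilon=\psi(w)$, where $H_2$ is the binary entropy function. Now apply Property 2.

- If $|S|=1$, then (9) equals $\alpha+\beta\ge1$ and (10) is at most 1.
- If $|S|=2$, the expiring pair has entropy at most 1. So (9) is at least $\beta$, while (10) is at most $\psi(w)\le\beta$.
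- If $|S|\ge3$, then (9) is nonnegative and (10) is 0.

Averaging over $g$ proves the claim. Every bit of $X_t$ has weight at least $\beta r^t$, so $\nu-H(X_t)\le\nu r^{m-t}<1$. Hence $|F_t|\ge2^{H(X_t)}>N/2$.

Q.E.D.

**Proof of Theorem 2:** Reversing all arcs, and writing the delay lines backwards, exchanges groups with their sets of exits and preserves Property 2. So Lemma 6 also applies to the set of states that reach a given target in exactly $t$ steps. Two sets of more than $N/2$ states intersect. Any $r$ satisfying the hypotheses of the lemma therefore gives

$$d\le\frac{2\log\nu}{\log r}+2m+2.\tag{11}$$

If $n=m$, take $r=2^{1/m}$. Then $\alpha=\beta=1/2$, $w=1$ and $\psi(1)=\log(4/3)<1/2$. This proves the second bound.

In general take $r=\theta^{-1/\nu}$. Then $\theta<\beta\le\sqrt\theta$ and $w=\alpha\beta/\theta$. We have $w\le1$ because $\beta^2\le\theta$ and $\beta(1-\beta)\le1/4<\theta$.

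If $\beta\ge1/2$, then $\psi(w)\le\psi(1)<\beta$. If $\beta<1/2$, then

$$0\le w-(1-\theta)=\frac{(\beta-\theta)(1-\beta-\theta)}{\theta}\le\frac{1-2\theta}{\theta}(\beta-\theta)\le2(\beta-\theta).$$

The identity $1+1/\varphi=\varphi$ gives $\psi(1-\theta)=\theta$. Also $0<\psi'\le1/2$ on $[0,\infty)$. Hence $\psi(w)\le\theta+(\beta-\theta)=\beta$, and (11) gives the first bound.

Q.E.D.
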